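# Minimax reconstruction of a high-dimensional low-rank matrix under non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how well a low-rank signal matrix can be reconstructed when the dimension $d$ is much larger than the sample size $n$. The noise may be non-Gaussian, non-spherical and dependent across variables, and its orientation is unknown. We give the minimax risk with its exact constant and show that an explicit shrinkage of the noise-reduction eigenvalues attains it. No estimator does better, even if it is told the noise distribution up to a rotation. In particular, in the worst case no method recovers any part of a component whose eigenvalue is below $\{\mathrm{tr}(\Sigma^2)/n\}^{1/2}$, where $\Sigma$ is the noise covariance matrix. The results cover every well-conditioned log-concave noise after an asymptotically negligible Gaussian perturbation. The main tool is a central limit theorem in Fisher information for one entry of a Gram matrix given all the others. It holds whenever $n/d\to0$.

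**Keywords and phrases:** Fisher information, HDLSS, log-concave distribution, minimax risk, noise-reduction methodology, singular value shrinkage.

## 1. Introduction

We study the recovery of a $d\times n$ signal matrix $A$ of fixed rank $r$ from the data matrix
$$X=\sqrt n\,A+QW.\tag{1.1}$$
The columns $w_1,\dots,w_n$ of $W$ are independent copies of a random vector $w$ with mean zero and covariance matrix $\Sigma$. The orthogonal matrix $Q$ is unknown. It expresses that the orientation of the noise, in particular its eigenvectors, is not available. We work in the high-dimension, low-sample-size (HDLSS) setting $n/d\to0$. Write $A=\sum_{j=1}^r\lambda_j^{1/2}u_jv_j^T$ for the singular value decomposition, where $\lambda_1\ge\dots\ge\lambda_r>0$, and put
$$\psi=\mathrm{tr}(\Sigma)/n,\qquad \omega=\{\mathrm{tr}(\Sigma^2)/n\}^{1/2}.$$

Yata and Aoshima [26] considered this problem for non-Gaussian noise. They found the Frobenius losses of the conventional PCA and of the noise-reduction (NR) method, and showed that the latter is smaller. Their conditions require $\lambda_r/(n^{1/4}\omega)\to\infty$. This leaves open how small the loss can be, and how weak a recoverable signal can be.

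The best way to shrink singular values was found for $n/d\to c>0$ by Shabalin and Nobel [24], Nadakuditi [20] and Gavish and Donoho [12]. Feldman [11] and Donoho and Feldman [9] treated extreme aspect ratios with white noise. Optimality among all estimators is a different matter. For white Gaussian noise and extreme aspect ratios, it was studied by Montanari and Wu [19]. Chen et al. [7] considered information-theoretic limits under rotationally invariant noise. For general noise, shrinkage can be beaten. If the noise is independent in known coordinates, Perry et al. [21] and Montanari et al. [18] showed that transforming the entries gains a factor given by the Fisher information. If the noise covariance is known, whitening can help; see Leeb and Romanov [16].

We show that all such gains disappear in (1.1). For each noise distribution satisfying the conditions of Section 2, the minimax risk over all estimators is asymptotically
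$$R_*=\sum_{j=1}^r\Big(\lambda_j-\frac{\eta_j^2}{\lambda_j+\psi}\Big),\qquad \eta_j=\Big(\lambda_j-\frac{\omega^2}{\lambda_j}\Big)_+ .\tag{1.2}$$
We assume neither independent components nor rotational invariance, and $n/d$ may tend to zero arbitrarily slowly. The form of the optimal shrinkage rule is familiar from [9, 12]. The main new point is the matching lower bound.

In Section 2, we give the conditions and the limit theorem for Fisher information. In Section 3, we give the lower bound. In Section 4, we construct an estimator that attains it. In Section 5, we give examples. Proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{L^q}$ is the $L^q$ norm. Constants $C$ and $C_q$ do not depend on $d$ or $n$, and $d$ is taken sufficiently large.

## 2. Fisher information of the noise Gram matrix

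We consider the following conditions.

**(A-i)** The eigenvalues of $\Sigma$ lie in $[1/C,C]$, and $w$ has a density bounded by $C^d$.

**(A-ii)** For each $q\ge2$ and all symmetric $B$,
$$\|w^TBw-\mathrm{tr}(B\Sigma)\|_{L^q}\le C_q\|B\|\{\mathrm{rank}(B)\}^{1/2}.$$

**(A-iii)** There is a $d\times d$ matrix function $\tau$ such that $E\{wF(w)\}=E\{\tau(w)\nabla F(w)\}$ for all $F\in C_c^1(\mathbb R^d)$, and $E\|\tau(w)\|_F^2\le Cd$.

**(A-iv)** There is a function $\zeta$ such that $E\{w^T\nabla F(w)\}=E\{\zeta(w)F(w)\}$ for all $F\in C_c^1(\mathbb R^d)$, and $J=E\zeta(w)^2=o(nd)$.

Under (A-i), we have $\psi\asymp\omega^2\asymp d/n\to\infty$.

**Remark 2.1.** The matrix $\tau$ is called a Stein kernel. Both (A-ii) and (A-iii) follow from a Poincaré inequality or from log-concavity; see Section 5. The quantity $J$ is the Fisher information for the overall scale of $w$, and it equals $2d$ for Gaussian noise. Condition (A-iv) prevents $\|w\|$ from being so nearly constant that the lengths of the columns of $X$ disclose those of $A$.

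Let $s=\{\mathrm{tr}(\Sigma^2)\}^{1/2}$, $S=W^TW$ and $g_{jl}=w_j^Tw_l/s$. Note that $Eg_{jl}^2=1$ for $j\ne l$. We use $(g_{jl})_{j\le l}$ as coordinates for $S$.

**Theorem 2.1.** *Assume (A-i) to (A-iv), $n\to\infty$ and $n/d\to0$. There are integrable functions $\rho_{jl}$ of $S$ such that*
$$E\{\partial F(S)/\partial g_{jl}\}=E\{\rho_{jl}F(S)\}\tag{2.1}$$
*for every $C^1$ function $F$ with compact support in the positive definite cone. Uniformly in the indices, they satisfy*
$$E(\rho_{jl}-g_{jl})^2=o(1)\quad(j<l)\qquad\text{and}\qquad E(g_{jj}\rho_{jj})^2=o(nd).$$

Thus an off-diagonal entry has asymptotically the score of a standard normal variable, even after all the other entries have been observed exactly.

**Remark 2.2.** The condition $n/d\to0$ is sharp. For $w\sim N(0,I_d)$, the Wishart density gives $\rho_{12}=-\sqrt d\,(d-n-1)(S^{-1})_{12}$, so that
$$E(\rho_{12}-g_{12})^2=\frac{d(d-n-1)}{(d-n)(d-n-3)}-1 .$$
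By contrast, the joint law of the off-diagonal entries is close to a Gaussian law in total variation only when $d\gg n^3$. Bubeck and Ganguly [4] established that threshold, up to logarithms, for i.i.d. log-concave entries.

## 3. Limit of reconstruction for arbitrary estimators

We distinguish a strong case and a critical case:

**(I)** $\lambda_1/\omega\to\infty$ and $\lambda_1=O(\psi)$, with $n$ fixed or $n\to\infty$;

**(II)** $n\to\infty$ and $\lambda_j/\omega\to\theta_j\in[0,\infty)$ for $j=1,\dots,r$.

Every sequence with $n\to\infty$ and $\lambda_1=O(\psi)$ has a subsequence in one of these cases. Let
$$\Delta=(\lambda_1^2+\omega^2)/\psi .$$
This is the scale of the possible improvement over the estimator zero. In (II), let $q_j=1-\theta_j^{-2}$ if $\theta_j>1$, and $q_j=0$ otherwise.

Below, $Q$ ranges over all orthogonal matrices, and $A$ ranges over all matrices with the given $\lambda_1,\dots,\lambda_r$. An estimator is any measurable function of $X$. It may depend on the $\lambda_j$ and on the distribution of $w$.

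**Theorem 3.1.** *Let $n/d\to0$. Assume (A-i) and (A-ii) in (I), or (A-i) to (A-iv) in (II). Then*
$$\inf_{\widehat A}\sup_{A,Q}E\|\widehat A-A\|_F^2\ge R_*-o(\Delta).\tag{3.1}$$
*In (II), it also holds that*
$$\inf_{\widehat M}\sup_{A,Q}E\|\widehat M-A^TA\|_F^2\ge\sum_{j=1}^r(\lambda_j^2-\eta_j^2)-o(\omega^2).\tag{3.2}$$
*If moreover $\theta_j$ differs from the other limits, then*
$$\sup_{\hat v:\,\|\hat v\|=1}\ \inf_{A,Q}E(\hat v^Tv_j)^2\le q_j+o(1).\tag{3.3}$$

**Remark 3.1.** In (II), only a vanishing fraction of $\|A\|_F^2$ is recoverable. The matrix $A^TA$ describes the configuration of the $n$ samples, and a positive fraction of it can be recovered when $\theta_1>1$. This is why we include (3.2) and (3.3).

## 4. Reconstruction by shrinkage of the NR eigenvalues

Let $S_D=X^TX/n$, and write $X/\sqrt n=\sum_{j=1}^n\hat\lambda_j^{1/2}\hat u_j\hat v_j^T$ with $\hat\lambda_1\ge\dots\ge\hat\lambda_n$. Take any fixed integer $r_u$ with $r\le r_u<n$, and put
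$$\hat\psi=\frac1{n-r_u}\sum_{j>r_u}\hat\lambda_j,\qquad \hat\omega^2=\frac1{n-r_u}\sum_{j>r_u}(\hat\lambda_j-\hat\psi)^2 .$$
The NR eigenvalues of [26] are $\tilde\lambda_j=\hat\lambda_j-\hat\psi\ge0$ for $j\le r_u$. We define
$$\hat\eta_j=(\tilde\lambda_j^2-4\hat\omega^2)_+^{1/2},\qquad 
\check A=\sum_{j\le r_u}\frac{\hat\eta_j}{\hat\lambda_j^{1/2}}\hat u_j\hat v_j^T,\qquad 
\check M=\sum_{j\le r_u}\hat\eta_j\hat v_j\hat v_j^T .$$
These estimators use nothing but $X$ and $r_u$.

**Theorem 4.1.** *Assume (A-i), (A-ii) and $n/d\to0$. In (I) or (II), uniformly in $A$ and $Q$,*
$$\|\check A-A\|_F^2=R_*+o_p(\Delta).$$
*In (I), $\|\check M-A^TA\|_F=o_p(\lambda_1)$. In (II),*
$$\|\check M-A^TA\|_F^2=\sum_{j=1}^r(\lambda_j^2-\eta_j^2)+o_p(\omega^2),$$
*and $(\hat v_j^Tv_j)^2=q_j+o_p(1)$ whenever $\theta_j>1$ differs from the other limits.*

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, equality holds in (3.1), (3.2) and (3.3).*

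For $r=1$ and $n\to\infty$, it follows that $v_1$ can be estimated consistently exactly when $\lambda_1/\omega\to\infty$. In (II), a nonvanishing correlation with $v_1$ can be guaranteed exactly when $\theta_1>1$.

**Remark 4.1.** Suppose $\lambda_j\asymp\psi$, and let $\kappa_j=\psi/\lambda_j$. By [26], component $j$ contributes $\lambda_j\kappa_j$ to the loss of the conventional PCA and $2\lambda_j\{1-(1+\kappa_j)^{-1/2}\}$ to that of the NR method. Its contribution to $R_*$ is asymptotically $\lambda_j\kappa_j/(1+\kappa_j)$. The NR method therefore exceeds the minimum by $\lambda_j\{1-(1+\kappa_j)^{-1/2}\}^2$.

**Remark 4.2.** The rank choices in [26] discard components with $\lambda_j<\psi$ or $\lambda_j<\psi/3$. After shrinkage, components remain useful down to the much smaller level $\omega$, and an upper bound on the rank is enough.

**Remark 4.3.** The lower bounds concern signals with no structure other than their singular values. They do not exclude gains from sparsity or discrete class labels. We make no claim for $n/d\to c>0$.

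## 5. Examples

We say that $w$ satisfies a Poincaré inequality if $\mathrm{Var}\,F(w)\le CE\|\nabla F(w)\|^2$ for all smooth $F$. Let $\xi\sim N(0,I_d)$ be independent of a centered vector $w_0$.

**Proposition 5.1.** *Let $n\to\infty$. Conditions (A-i) to (A-iv) hold in each of the following cases.*

*(a) $w=\Sigma^{1/2}z$, where $\Sigma$ has eigenvalues in $[1/C,C]$ and $z$ has i.i.d. standardized components. Their fixed density $p$ is bounded and absolutely continuous, satisfies a Poincaré inequality, and has $\int(p+tp')^2/p\,dt<\infty$.*

*(b) $w=w_0+\sigma\xi$, where $w_0$ satisfies a Poincaré inequality and $\sigma>0$ is fixed.*

*(c) $w=w_0+\sigma\xi$, where $w_0$ is log-concave with covariance eigenvalues in $[1/C,C]$, $\sigma\le1$ and $n\sigma^2\to\infty$.*

Case (a) includes Laplace, logistic and finite normal-mixture components. Case (b) includes every centered $C$-Lipschitz image $w_0$ of a standard normal vector, so the dependence may be nonlinear. In (c), the Gaussian part may carry a vanishing share of the variance.

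## Appendix A

We collect the lemmas here. Conditions (A-i), (A-ii) and $n/d\to0$ are assumed throughout. By (A-ii), $\|w\|/\sqrt d$ and $e^Tw$, for unit vectors $e$, have bounded moments of every order.

### A.1. Projections of a noise vector

**Lemma A.1.** *(a) If $\mathrm{rank}(B)\le k$, then*
$$\|w^TBw-\mathrm{tr}(B\Sigma)\|_{L^q}\le C_q\{\log(2+k)\}^{1/2}\|B\|_F.$$

*(b) Let $a=a(w)\in\mathbb R^k$, $k\le d$, have density $\pi$ and satisfy $\|a\|\le\|w\|$. Let $e$ be a unit vector, and let $P$ be an orthogonal projection of rank at least $d/2$. Then*
$$\pi(a)^{-1/d},\qquad |e^Tw|^{-1/d},\qquad \sqrt d/\|Pw\|,\qquad \max_{j\le n}\sqrt d/\|w_j\|$$
*have bounded moments of each fixed order. In particular, $E\,\mathrm{tr}(S^{-1})\le Cn/d$.*

*Proof.* For (a), symmetrize $B$ and order its eigenvalues by decreasing modulus. Apply (A-ii) to each block of indices $[2^i,2^{i+1})$, and sum by the Cauchy–Schwarz inequality.

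For (b), a ball of radius $t\sqrt d$ in $\mathbb R^k$ has volume at most $C^dt^k$. For $0<\epsilon<1$, the event $\|w\|>\epsilon^{-1/4}\sqrt d$ has probability at most $C_q\epsilon^q$ for every $q$. Outside it, each of the events
$$\pi(a)\le\epsilon^d,\qquad |e^Tw|\le\epsilon^d,\qquad \|Pw\|\le\epsilon\sqrt d$$
has probability at most $(C\epsilon^{1/4})^d$, by the volume bound and (A-i). Also, $\Pr(\min_j\|w_j\|\le\epsilon\sqrt d)\le n(C\epsilon)^d$. These tail bounds give the moments. Finally, $1/(S^{-1})_{jj}$ is the squared distance from $w_j$ to the span of the other columns. □

For the next three lemmas, let $x,w_1,\dots,w_k$ be independent copies of $w$, with $k\le d/4$. Put
$$\mathcal W=(w_1,\dots,w_k),\qquad g_l=x^Tw_l/s,\qquad g=(g_1,\dots,g_k),\qquad R=\log\|x\| .$$
Conditioning on all but one column follows [4]. That an inner product of two high-entropy vectors has a smooth law was shown in a discrete setting by Rao and Yehudayoff [22]. We obtain the version needed here from Beckner's inequality [2]: for $1<p\le2$, $p'=p/(p-1)$ and $\hat h(y)=\int_{\mathbb R^m}h(x)e^{2\pi ix^Ty}dx$,
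$$\|\hat h\|_{L^{p'}}\le(p^{1/p}/p'^{\,1/p'})^{m/2}\|h\|_{L^p}\le(e/p')^{m/(2p')}\|h\|_{L^p}.\tag{A.1}$$

**Lemma A.2.** *The conditional law of $g_k$ given $(g_1,\dots,g_{k-1},R,\mathcal W)$ has a density $f$ such that $E\|f\|_{C^M(\mathbb R)}\le C_M$ for each fixed $M$.*

*Proof.* Fix $w_1,\dots,w_{k-1}$ and put $z=w_k$. Choose orthonormal coordinates $x=(x',x_0,x'')$, where $x''$ is the component in the span of $w_1,\dots,w_{k-1}$, $x_0\in\mathbb R$, and $x'\in\mathbb R^m$ with $m=d-k$. Decompose $z$ in the same way.

Observing $(g_1,\dots,g_{k-1},R)$ is equivalent to observing $a=(x'',\|(x',x_0)\|)$. Let $\pi$ and $\tilde\pi$ be the densities of $a$ and $(z_0,z'')$. Let $h$ be the conditional density of $x'$ given $a$, and $\tilde h$ that of $z'$ given $(z_0,z'')$. A change of variables gives
$$h(x')\le\frac{2C^d\|x\|}{|x_0|\,\pi(a)},\qquad \tilde h(z')\le\frac{C^d}{\tilde\pi(z_0,z'')}.$$
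Fix $L$ and take $p'=m/L$, so that $p-1=O(1/d)$. By Lemma A.1(b) and Hölder's inequality,
$$E\|h\|_{L^p}^p=E\,h(x')^{p-1}\le C_L .$$
The same bound holds for $\tilde h$.

The conditional characteristic function of $g_k$ has the form
$$\varphi(t)=\int h_*(x')\exp(itx'^Tz'/s)\,dx',$$
where $|h_*|\le h$ and $h_*$ depends on $(t,a,z_0,z'')$ but not on $z'$. Integrate over $z'$, using Hölder's inequality and (A.1):
$$E\{|\varphi(t)|\mid a,z_0,z''\}\le\Big(\frac{2\pi s}{|t|}\Big)^{L}\Big(\frac{eL}{m}\Big)^{L/2}\|h\|_{L^p}\|\tilde h\|_{L^p}.$$
The two norms are independent, and $s^2\le Cm$. Hence $E|\varphi(t)|\le C_L|t|^{-L}$. Fourier inversion with $L=M+2$ proves the result. □

Define $\rho_k=-f'(g_k)/f(g_k)$, and define $\rho_1,\dots,\rho_{k-1}$ symmetrically. Let $\phi$ be the standard normal density. In the next lemma, test functions $F(g,R,\mathcal W)$ are $C^1$ and compactly supported in $(g,R)$, with bounds uniform in $\mathcal W$.

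**Lemma A.3.** *(a) $E(\partial F/\partial g_l)=E(\rho_lF)$ and $E\{(1+g_l^2)\rho_l^2\}\le C$.*

*(b) If $E\|f-\phi\|_{L^1}\to0$, then $E(\rho_l-g_l)^2\to0$.*

*(c) Under (A-iv), $E(\partial F/\partial R)=E(\rho_0F)$ for some $\rho_0$ with $\|\rho_0\|_{L^2}\le\sqrt J+Ck$.*

*Proof.* The identity in (a) is a one-dimensional integration by parts. Let $I_j=[j-1,j+2]$. Since $f\ge0$, Taylor's formula gives $f'^2\le2f\|f\|_{C^2(I_j)}$ on $[j,j+1]$. The interpolation inequality on an interval gives, for any smooth $h$,
$$\|h\|_{C^2(I_j)}\le C\|h\|_{L^1(I_j)}^{9/10}\|h\|_{C^{29}(I_j)}^{1/10}.\tag{A.2}$$
By Lemma A.2, Hölder's inequality and $Eg_k^4\le C$,
$$E\int_j^{j+1}\frac{f'^2}{f}\le C\Pr(g_k\in I_j)^{9/10}\le C(1+|j|)^{-18/5}.\tag{A.3}$$
Summing with weights $1+j^2$ proves (a).

For (b), write $E(\rho_k-g_k)^2=E\int(f'+tf)^2/f\,dt$. By (A.3), the contribution of $|t|>T$ is uniformly small for large $T$. On $[-T,T]$, (A.2) shows that $f\to\phi$ in $C^2$ in probability, so the integral tends to zero in probability. It is bounded by $C_T(1+\|f\|_{C^{29}}^{1/10})$, which is uniformly integrable.

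For (c), note that $x^T\nabla_xF=\partial F/\partial R+\sum_lg_l\,\partial F/\partial g_l$. Thus we may take $\rho_0=\zeta(x)-\sum_l(g_l\rho_l-1)$. □

Write $\mathsf h(\cdot\mid\cdot)$ for conditional differential entropy, and let $\mathsf h_0=\frac12\log(2\pi e)$. The next lemma is related to the conditional limit theorems of Reeves [23] for Gaussian projections. Its use of a Stein kernel together with Fisher information follows Ledoux et al. [15].

**Lemma A.4.** *Under (A-iii) and $k=o(d)$, it holds that $\mathsf h(g\mid\mathcal W)\ge k\{\mathsf h_0-o(1)\}$.*

*Proof.* Fix $t>0$ and let $y=g+\sqrt t\,\xi$, where $\xi\sim N(0,I_k)$ is independent of the rest. Let $F=F(y,\mathcal W)$ satisfy $|F|\le1$, and write $\tau=\tau(x)$. By truncation, (A-iii) extends to $C^1$ functions which, with their gradients, grow polynomially.

Apply (A-iii) to $x\mapsto E_\xi F$. This gives
$$E(g_1F)=t^{-1/2}\sum_lE(T_l\xi_lF),\qquad T_l=w_1^T\tau w_l/s^2 .$$
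For $l\ge2$ we have $ET_l^2\le C/d$, so $E|\sum_{l\ge2}T_l\xi_l|\le C(k/d)^{1/2}$. With $\vartheta=\mathrm{tr}(\tau\Sigma)/s^2$, Lemma A.1(a) gives $E|T_1-\vartheta|\le C(d^{-1}\log d)^{1/2}$. Hence
$$E(g_1F)=t^{-1/2}E(\vartheta\xi_1F)+o(1).$$

To remove $\vartheta$, apply the $i$th coordinate of (A-iii) to $(\Sigma x)_iE_\xi(\xi_1F)$ and sum over $i$:
$$E\Big\{\Big(\frac{x^T\Sigma x}{s^2}-\vartheta\Big)\xi_1F\Big\}
=\frac1{s^3\sqrt t}\,E\Big\{F\sum_l x^T\Sigma\tau w_l\,(\xi_1\xi_l-\delta_{1l})\Big\}.$$
Given $x$, the summands are orthogonal. The right side is therefore at most
$$C_t\sqrt k\,s^{-3}E(\|x\|\,\|\tau\|_F)\le C_t(k/d)^{1/2}$$
in modulus. Also, $x^T\Sigma x/s^2\to1$ in $L^2$ by (A-ii). It follows that $E(g_1F)=t^{-1/2}E(\xi_1F)+o(1)$, uniformly in $F$. If $F$ is Lipschitz in $y_1$, this reads
$$E\{y_1F-(1+t)\,\partial F/\partial y_1\}=o(1).$$

Take for $F$ a fixed multiple of the bounded solution of Stein's equation for an indicator, where the set may depend on $(y_2,\dots,y_k,\mathcal W)$. We find that the conditional density $p$ of $y_1$ given these variables converges to that of $N(0,1+t)$ in expected $L^1$ distance. Since $p\le b=(2\pi t)^{-1/2}$, Fatou's lemma applies to $p\log(b/p)$. It gives
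$$\mathsf h(y_1\mid y_2,\dots,y_k,\mathcal W)\ge\mathsf h_0-o(1).$$
By the chain rule and exchangeability, $\mathsf h(y\mid\mathcal W)\ge k\{\mathsf h_0-o(1)\}$.

By Lemma A.3(a), the expected Fisher information of $g$ given $\mathcal W$ is at most $Ck$. De Bruijn's identity then gives $\mathsf h(y\mid\mathcal W)-\mathsf h(g\mid\mathcal W)\le Ckt$. Let $d\to\infty$ and then $t\to0$. □

### A.2. Spectrum of the dual covariance matrix

Let
$$H=(S/n-\psi I_n)/\omega,\qquad Y=(S_D-\psi I_n)/\omega,$$
and let $H^\circ$ be $H$ with its diagonal set to zero. Thus $H_{jl}=g_{jl}/\sqrt n$ for $j\ne l$. With $N=W^TQ^TA/\sqrt n$, we have
$$S_D=\psi I_n+A^TA+\omega H+N+N^T,\qquad E\|N\|_F^2\le C\lambda_1.\tag{A.4}$$
For $n\asymp d$, much finer spectral estimates under concentration of quadratic forms were given by Ma and Misiakiewicz [17]. We prove directly the first-order facts needed when $n/d\to0$.

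**Lemma A.5.** *It holds that $E\|H\|^2\le C$, $E\|H-H^\circ\|^2\le Cn^{-1/2}$, $E\|W\|^4\le Cd^2$ and $\|W^T\Sigma W/s^2-I_n\|=o_p(1)$.*

*Proof.* We use Theorem 1.1 of Srivastava and Vershynin [25] in the following form. Suppose that independent isotropic vectors $z_j\in\mathbb R^n$ satisfy $\Pr(\|Pz_j\|^2>t)\le Ct^{-2}$ for every orthogonal projection $P$ and $t>C\,\mathrm{rank}(P)$. Then $E\|\sum_{j\le n}z_jz_j^T\|\le C'n$. By (A-ii) with $q=4$, this applies to every $n$-dimensional marginal of $\Sigma^{-1/2}w$.

Let $B=I_d$ or $\Sigma$. By (A-ii) with $q=4$,
$$E\max_j|w_j^TBw_j-\mathrm{tr}(B\Sigma)|^2\le C\sqrt n\,d .$$
The off-diagonal part $O_B$ of $W^TBW$ is four times the average, over subsets $I$, of its $I\times I^c$ block. Conditioning on the columns in $I$ and using the quoted bound, we get $E\|O_B\|^2\le CnE\|W\|^2$. With $B=I_d$, this gives $E\|W\|^2\le Cd+C(nE\|W\|^2)^{1/2}$, so $E\|W\|^2\le Cd$. Hence $E\|O_B\|^2\le Cnd$, and all the claims follow. □

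The next proof uses the barrier method of Batson et al. [1], as developed for random matrices in [25] and by Chafaï and Tikhomirov [6].

**Lemma A.6.** *If $n\to\infty$, then $\lambda_{\max}(H^\circ)\le2+o_p(1)$.*

*Proof.* Fix $\epsilon\in(0,1)$. Put $\gamma=(1+\epsilon/2)/(1+\epsilon)$ and $x_k=1+3\epsilon+k/n$. Let $H_k$ be the leading $k\times k$ block of $H^\circ$, let $W_k=[w_1,\dots,w_k]$, and define
$$\alpha_k=n^{-1}\mathrm{tr}(x_kI-H_k)^{-1},\qquad\beta_k=n^{-1}\mathrm{tr}(x_kI-H_k)^{-2},$$
with $\alpha_0=\beta_0=0$. Let $T$ be the first $k$ at which one of the following fails:
$$H_k\prec x_kI,\quad \alpha_k\le\frac kn+\frac\epsilon2,\quad \beta_k\le\frac2{1-\gamma^2},\quad W_k^T\Sigma W_k\preceq\Big(1+\frac\epsilon2\Big)s^2I.\tag{A.5}$$
For $k<\min(T,n)$, put
$$G=(x_{k+1}I-H_k)^{-1},\quad y=W_k^Tw_{k+1}/(\sqrt n\,s),\quad a_p=y^TG^py,\quad t_p=n^{-1}\mathrm{tr}\,G^p .$$
Then $t_2\le C$, $\|G\|\le C\sqrt n$ and $\|W_k\|^2\le Cd$. Write $E_k$ for expectation given $W_k$. In the conditional $L^q$ norm, (A-ii) and Lemma A.1(a) give
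$$E_ka_p\le(1+\epsilon/2)t_p,\quad \|a_p\|_{L^q}\le C_qt_p,\quad \|a_p-E_ka_p\|_{L^q}\le C_q\Big(\frac{t_{2p}\log n}{n}\Big)^{1/2}.\tag{A.6}$$
Taking $p=1$, $q=4$ and a union bound, we find that with probability tending to one,
$$D=x_{k+1}-a_1\ge1+\epsilon$$
at all these steps. On this event $H_{k+1}\prec x_{k+1}I$, and block inversion gives
$$\alpha_{k+1}=t_1+\frac{1+a_2}{nD},\qquad \beta_{k+1}=t_2+\frac{2a_3}{nD}+\frac{(1+a_2)^2}{nD^2}.$$
By convexity, $\alpha_k\ge t_1+t_2/n$ and $\beta_k\ge t_2+2t_3/n$. Hence
$$n(\alpha_{k+1}-\alpha_k)\le1+\frac{a_2}{1+\epsilon}-t_2,\qquad n(\beta_{k+1}-\beta_k)\le b_k-2t_3,$$
where $b_k=2a_3/(1+\epsilon)+(1+a_2)^2/(1+\epsilon)^2$.

The first upper bound has conditional mean at most one and bounded conditional variance. By the martingale maximal inequality, $\alpha_k\le k/n+o_p(1)$ uniformly for $k\le\min(T,n)$.

For the second, use (A.6), $t_4\le C\sqrt n\,t_3$ and $t_3\le C\sqrt n$. We get
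$$E_kb_k-2t_3\le\gamma^2(1+\beta_k)^2-(1-\gamma)t_3,\qquad E_kb_k^2\le C(\sqrt n\,t_3+1)$$
for large $n$. The Dubins–Savage inequality [10] states that a martingale $Z$ starting at zero, with predictable variance $\langle Z\rangle$, satisfies
$$\Pr(Z_k\ge a+b\langle Z\rangle_k\text{ for some }k)\le(1+ab)^{-1}.$$
Apply it to the stopped sums of $(b_k-E_kb_k)/n$, with $a=n^{-1/8}$ and $b=n^{1/4}$. The terms in $t_3$ are absorbed by the negative drift. Therefore
$$\beta_k\le o_p(1)+\frac{\gamma^2}n\sum_{i<k}(1+\beta_i)^2$$
uniformly for $k\le\min(T,n)$. Comparison with the equation $u'=\gamma^2u^2$ gives $1+\beta_k\le(1-\gamma^2)^{-1}+o_p(1)$.

The last condition in (A.5) holds for all $k$ with probability tending to one, by Lemma A.5. Thus $\Pr(T>n)\to1$, and $H^\circ\prec(2+3\epsilon)I$ on that event. □

Let $m(z)$ be the Stieltjes transform of the semicircle law, so that $m=1/(z-m)$. For $\theta\ge0$, the function $m/(1-\theta m)$ is the Stieltjes transform of
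$$\mu_\theta(dy)=\frac{(4-y^2)_+^{1/2}}{2\pi(1+\theta^2-\theta y)}\,dy+1_{\{\theta>1\}}(1-\theta^{-2})\,\delta_{\theta+1/\theta}(dy).$$
The finite-rank argument in the next proof is that of Benaych-Georges and Nadakuditi [3].

**Lemma A.7.** *In (II), the following hold in probability, uniformly in $A$ and $Q$.*

*(a) The empirical spectral law of $Y$ tends to the semicircle law.*

*(b) For bounded continuous $h$, $v_i^Th(Y)v_l\to\delta_{il}\int h\,d\mu_{\theta_i}$.*

*(c) The $j$th largest eigenvalue of $Y$ tends to $\theta_j+1/\theta_j$ if $\theta_j>1$. All the remaining eigenvalues are at most $2+o_p(1)$.*

*Proof.* Fix a non-real $z$. Let $G=(zI-H^\circ)^{-1}$, let $G^{(j)}$ be the resolvent with index $j$ deleted, and let $y_j$ be the deleted off-diagonal column. By (A-ii), Lemma A.5 and interlacing,
$$y_j^TG^{(j)}y_j=n^{-1}\mathrm{tr}\,G+o_p(1).$$
Since $G_{jj}=(z-y_j^TG^{(j)}y_j)^{-1}$ is bounded, averaging over $j$ gives $n^{-1}\mathrm{tr}\,G\to m(z)$, and then $E|G_{jj}-m(z)|^2\to0$.

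Let $v$ be a fixed unit vector with coordinates $v(j)$. Put $a_j=y_j^TG^{(j)}v_{-j}$, where $v_{-j}$ omits coordinate $j$. Then $Ea_j=0$ and $E|a_j|^4\le C/n^2$. Block inversion gives
$$(Gv)(j)=G_{jj}\{v(j)+a_j\},\qquad v^TGv=v_{-j}^TG^{(j)}v_{-j}+G_{jj}\{v(j)+a_j\}^2 .$$
The first identity shows that $E(v^TGv)\to m$, because
$$\sum_j|v(j)|\,E|(G_{jj}-m)a_j|=o(1).$$
The second identity and the Efron–Stein inequality give
$$\mathrm{Var}(v^TGv)\le\sum_jE\big|G_{jj}\{v(j)+a_j\}^2-mv(j)^2\big|^2=o(1).$$
By polarization, $V^TGV\to mI_r$, where $V=[v_1,\dots,v_r]$.

Let $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_r)$. By (A.4) and Lemma A.5, $\|Y-H^\circ-V\Theta V^T\|=o_p(1)$. This proves (a). The resolvent identity gives
$$V^T(zI-Y)^{-1}V\to\mathrm{diag}\{m/(1-\theta_im)\},$$
which proves (b).

By Lemma A.6, the convergence of $V^TGV$ extends to real $z>2$. With probability tending to one, the number of eigenvalues of $H^\circ+V\Theta V^T$ above such a $z$ equals the number of eigenvalues of $\Theta^{1/2}V^TGV\Theta^{1/2}$ above one. The function $m$ decreases from one to zero on $[2,\infty)$, and $m(\theta+1/\theta)=1/\theta$ for $\theta>1$. This proves (c). □

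### A.3. The posterior distribution of the signal

Let $\Pi$ be the projection onto the column space of $X$. Put
$$\widehat U=n^{-1/2}XS_D^{-1/2},\qquad S_0=\psi I_n+A^TA,\qquad B_A=S_0^{-1/2}A^TA .$$
The columns of $\widehat U$ are orthonormal, and $\|B_A\|_F^2=\sum_j\lambda_j^2/(\lambda_j+\psi)\le r\Delta$.

**Lemma A.8.** *If $\lambda_1=O(\psi)$, then $E\|\Pi A-\widehat UB_A\|_F^2=o(\Delta)$, uniformly in $A$ and $Q$.*

*Proof.* We have $\Pi A=\widehat US_D^{-1/2}(A^TA+N)$. By (A.4) and Lemma A.5, $E\|S_D-S_0\|^2\le C\psi$. Let $\epsilon=(n/d)^{1/8}$.

The event $\|S_D-S_0\|>\epsilon\psi$ has probability at most $C(n/d)^{3/4}$. Both matrices in the statement have squared norm at most $r\lambda_1$, and $\Delta\ge2\lambda_1\omega/\psi\asymp\lambda_1(n/d)^{1/2}$. So this event contributes $o(\Delta)$.

On its complement, $\|S_D^{-1/2}-S_0^{-1/2}\|\le C\epsilon\psi^{-1/2}$. The contribution is at most $C(\epsilon^2\lambda_1^2+\lambda_1)/\psi=o(\Delta)$. □

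We now use the prior
$$A=QU_0\Lambda^{1/2}V^T,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r).\tag{A.7}$$
Here $Q$ is Haar distributed, and $U_0$ and $V=[v_1,\dots,v_r]$ are uniform orthonormal $r$-frames in $\mathbb R^d$ and $\mathbb R^n$. They are independent of each other and of $W$.

**Lemma A.9.** *Assume (II), (A-iii), (A-iv) and (A.7). Let $\ell_i(y)=1+\theta_i^2-\theta_iy$. Then*
$$\sup_B\big|E\{v_i^T\ell_i(Y)B(Y)v_i\}\big|\to0,$$
*where $B$ ranges over all measurable $n\times n$ matrix functions with $\|B\|_F\le1$.*

*Proof.* The idea is to move $v_i$ along the sphere and to compensate by moving $S$, so that $Y$ stays fixed.

Put $\Xi=W^TU_0$ and $c_l=\lambda_l^{1/2}\Xi_l/(\sqrt n\,\omega)$, where $\Xi_l$ is the $l$th column of $\Xi$. Then
$$Y=H+\sum_l\Big(\frac{\lambda_l}\omega v_lv_l^T+c_lv_l^T+v_lc_l^T\Big),\qquad E(c_lc_l^T\mid W)=\frac{\lambda_lS}{n\omega^2d}.\tag{A.8}$$
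In particular, $E\|c_l\|^2=O(1/\omega)\to0$. The pair $(S,\Xi)$ is independent of $V$.

*Step 1: the score of $(S,\Xi)$.* Define the symmetric matrix $K_1$ by $(K_1)_{jl}=\rho_{jl}/\sqrt n$ for $j<l$, and $(K_1)_{jj}=2\rho_{jj}/\sqrt n$. We claim that
$$n^{-1/2}\|K_1-H\|_F\to0\quad\text{in }L^{4/3}.\tag{A.9}$$
The off-diagonal part is controlled by Theorem 2.1, and the diagonal of $H$ by Lemma A.5. The diagonal of $K_1$ contributes at most
$$\frac2n\Big(\max_jg_{jj}^{-1}\Big)\Big(\sum_jg_{jj}^2\rho_{jj}^2\Big)^{1/2}.$$
The maximum is $O(d^{-1/2})$ in $L^4$ by Lemma A.1. The last factor is $o(n\sqrt d)$ in $L^2$ by Theorem 2.1. This proves (A.9).

Given $W$, the matrix $S^{-1/2}\Xi$ is distributed as the first $n$ rows of a uniform $r$-frame. Hence $\Xi$ has conditional density proportional to
$$\det(S)^{-r/2}\det(I_r-\Xi^TS^{-1}\Xi)^{(d-n-r-1)/2}$$
on $\{\Xi^TS^{-1}\Xi\prec I_r\}$. Its logarithmic gradient in $S$ is $\Omega-rS^{-1}/2$, where
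$$\Omega=\frac{d-n-r-1}{2}\,S^{-1}\Xi(I_r-\Xi^TS^{-1}\Xi)^{-1}\Xi^TS^{-1}\succeq0 .$$
This score has conditional mean zero. Therefore $K_2=\omega(rS^{-1}-2\Omega)$ satisfies
$$E\|K_2\|\le2r\omega\,E\,\mathrm{tr}(S^{-1})\le C(n/d)^{1/2}.\tag{A.10}$$

Let $K=K_1+K_2$. Write $\partial_D$ for the derivative when $H$ moves in a symmetric direction $D$ and $(\Xi,V)$ is fixed. By (2.1) and the product rule,
$$E(\partial_DF)=\frac n2\,E(\langle D,K\rangle F)\tag{A.11}$$
for bounded $D=D(\Xi,V)$ and $F=F(S,\Xi,V)$ that is $C^1$ and compactly supported in $S$. The identity extends to bounded $F$ with bounded $S$-gradient. Indeed, use a smooth cutoff of $\{\mathrm{tr}S+\mathrm{tr}(S^{-1})\}/L$. Its gradient tends to zero in $L^1$ as $L\to\infty$, because $E\,\mathrm{tr}(S^{-1})<\infty$.

*Step 2: integration by parts on the sphere.* First let $B$ be smooth and compactly supported. Write
$$v=v_i,\qquad \tilde v=(\lambda_i/\omega)v+c_i,\qquad P=I_n-VV^T,\qquad \chi=1_{\{\|c_i\|\le1\}} .$$
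Given the other columns of $V$, the vector $v$ is uniform on a sphere whose tangent space is the range of $P$. Let $(e_a)$ be an orthonormal basis of that range. Moving $v$ in direction $e_a$ moves $Y$ in direction $D_a=e_a\tilde v^T+\tilde ve_a^T$. So the tangent field $PB(Y)v$ has divergence
$$\mathrm{tr}(PB)-(n-r)v^TBv+\sum_ae_a^T(\partial_{D_a}B)v .$$
Its integral over the sphere is zero. Multiply by $\chi$, take expectations, and apply (A.11) to each term of the sum. We obtain the exact identity
$$E\Big[\chi\Big\{\frac{\mathrm{tr}(PB)}n-\Big(1-\frac rn\Big)v^TBv+\tilde v^TKPBv\Big\}\Big]=0.\tag{A.12}$$

*Step 3: replacing the score.* By (A.8) and the uniformity of $v$,
$$E\{\|(K_1-H)\tilde v\|\mid W\}\le C\,n^{-1/2}\|K_1-H\|_F\,(1+\|W\|/\sqrt d).$$
The expectation of the right side tends to zero, by (A.9), Lemma A.5 and Hölder's inequality. Also $E\|Hc_i\|\to0$. Since $V$ is a uniform frame independent of $H$,
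$$E\|V^THv\|^2\le CE\{\|H\|_F^2/n^2+(\mathrm{tr}H/n)^2\}\to0 .$$
Finally, (A.8) gives $E\|Hv-(Y-\theta_iI)v\|\to0$. Together with (A.10), these estimates show that
$$E\{\chi\,\|PK\tilde v-\theta_i(Y-\theta_iI)v\|\}\to0 .$$
Insert this in (A.12), and use $|\mathrm{tr}(PB)|\le\sqrt n$. The factor $\chi$ can be removed, since $E\chi\to1$ and $E\|Y\|^2\le C$. None of the error bounds depends on $B$. For each fixed $(d,n)$, approximation and dominated convergence extend the bound to measurable $B$. □

## Appendix B

We now prove the results of Sections 2 to 5. The proof of Theorem 2.1 uses only Section A.1.

*Proof of Theorem 2.1.* Use the notation of Lemmas A.2 to A.4, with $k=\max(2n,\lceil\sqrt d\rceil)$. Then $k=o(d)$ and $\log d=o(k)$.

We first show that conditioning on $R$ costs little entropy. By Lemma A.1, $R-\frac12\log d$ has a bounded second moment, so $\mathsf h(R)\le C$. By Lemma A.3(c), the conditional density of $R$ given $(g,\mathcal W)$ has a weak derivative whose expected $L^1$ norm is at most $E|\rho_0|\le Cd$. The same bound holds for its expected supremum. Jensen's inequality gives $\mathsf h(R\mid g,\mathcal W)\ge-\log(Cd)$. Since $R$ is independent of $\mathcal W$, Lemma A.4 yields
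$$\mathsf h(g\mid R,\mathcal W)=\mathsf h(g\mid\mathcal W)-\mathsf h(R)+\mathsf h(R\mid g,\mathcal W)\ge k\mathsf h_0-o(k).$$

Put $D_l=\mathsf h_0-\mathsf h(g_l\mid g_1,\dots,g_{l-1},R,\mathcal W)$. As $Eg_l^2=1$, this is the expected relative entropy of the conditional law of $g_l$ from $N(0,1)$. By exchangeability, and because conditioning reduces entropy, $D_l$ is nondecreasing in $l$. The chain rule gives $\sum_{l\le k}D_l=o(k)$. Since $k\ge2n$, it follows that $D_{n-1}\to0$.

The directions $w_l$ with $l\ge n$ do not affect the conditional law that defines $D_{n-1}$. We may therefore use Pinsker's inequality and Lemma A.3(b) with $n-1$ directions. They give $E(\rho_l-g_l)^2\to0$.

Now let $x$ be the $j$th column of $W$, and let $\mathcal W$ consist of the other columns. Then $S$ is a function of $(g,R,\mathcal W)$, and $g_l$ is its coordinate $g_{jl}$. Thus $\rho_{jl}=E(\rho_l\mid S)$ satisfies (2.1), and Jensen's inequality gives $E(\rho_{jl}-g_{jl})^2\to0$.

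For the diagonal, $g_{jj}=e^{2R}/s$, so
$$\frac{\partial F}{\partial g_{jj}}=\frac{\partial}{\partial R}\Big(\frac F{2g_{jj}}\Big)+\frac F{g_{jj}} .$$
Hence (2.1) holds with $2g_{jj}\rho_{jj}=E(\rho_0\mid S)+2$. By Lemma A.3(c), $E(g_{jj}\rho_{jj})^2\le C(J+n^2)=o(nd)$. Integrability of $\rho_{jj}$ follows from Lemma A.1(b). □

*Proof of Theorem 3.1.* It suffices to bound the Bayes risks under (A.7). Put $X_0=Q^TX$, which does not depend on $Q$.

Two facts follow from the Haar distribution of $Q$. First, given $(U_0,V,W)$, the law of $X=QX_0$ depends only on $X_0^TX_0$. So the posterior of $V$ given $X$ is its posterior given $Y$. Second, multiply $Q$ on the right by the reflection that fixes the column space of $X_0$ and negates its orthogonal complement. This preserves the joint law, fixes $X$ and $\Pi A$, and changes the sign of $(I-\Pi)A$. Hence $E(A\mid X)=E(\Pi A\mid X)$.

By Lemma A.8, the Bayes risk for $A$ is therefore
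$$\sum_j\lambda_j-E\|E(B_A\mid Y)\|_F^2+o(\Delta).\tag{B.1}$$
In (I), bound the middle term by $\|B_A\|_F^2$. Since $0\le\lambda_j^2-\eta_j^2\le2\omega^2=o(\lambda_1^2)$, this proves (3.1).

Now consider (II). Fix $\delta>0$ and let $f_i=\delta^2/(\ell_i^2+\delta^2)$. Then $1-f_i$ is $\ell_i$ times a bounded function. Let $M(Y)$ be symmetric with $\|M\|_F\le C$. Apply Lemma A.9 with
$$B=\ell_i(Y)\{\ell_i(Y)^2+\delta^2I\}^{-1}M,$$
and again with $M$ replaced by $Mf_i(Y)$. We obtain
$$E(v_i^TMv_i)=E\{v_i^Tf_i(Y)Mf_i(Y)v_i\}+o(1).\tag{B.2}$$
For fixed numbers $a_1,\dots,a_r$, choose $M=E(\sum_ia_iv_iv_i^T\mid Y)$. Then (B.2) gives
$$E\|M\|_F^2=E\Big\langle M,\ \sum_ia_if_i(Y)v_iv_i^Tf_i(Y)\Big\rangle+o(1).$$
By Lemma A.7(b), the expected squared norm of the second matrix tends to $\sum_ia_i^2(\int f_i^2d\mu_{\theta_i})^2$. As $\delta\to0$, the integral tends to $\mu_{\theta_i}(\ell_i=0)=q_i$. By the Cauchy–Schwarz inequality,
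$$\limsup E\Big\|E\Big(\sum_ia_iv_iv_i^T\Bigm|Y\Big)\Big\|_F^2\le\sum_ia_i^2q_i^2.\tag{B.3}$$

Take $a_i=\theta_i$, and note that $\eta_i/\omega\to\theta_iq_i$. We get
$$E\|E(A^TA\mid Y)\|_F^2\le\sum_i\eta_i^2+o(\omega^2),$$
which proves (3.2). In (II), $\lambda_1/\psi\to0$, so $\|B_A-\psi^{-1/2}A^TA\|_F=o(\Delta^{1/2})$. Then (B.1) gives (3.1). Finally,
$$E(\hat v^Tv_j)^2\le E\|E(v_jv_j^T\mid Y)\|_F,$$
so (3.3) follows from (B.3) with $a_i=\delta_{ij}$. □

*Proofs of Theorem 4.1 and Corollary 4.1.* We first analyze $\check M$.

In (I), (A.4) and Lemma A.5 give $\|S_D-S_0\|=o_p(\lambda_1)$. By Weyl's inequality, $\hat\psi=\psi+o_p(\lambda_1)$ and $\hat\omega=o_p(\lambda_1)$. It follows that $\|\check M-(S_D-\psi I)\|=o_p(\lambda_1)$. Since $\check M-A^TA$ has bounded rank, $\|\check M-A^TA\|_F=o_p(\lambda_1)$.

In (II), Lemma A.7(a) and $\|Y\|=O_p(1)$ give $\hat\psi=\psi+o_p(\omega)$ and $\hat\omega/\omega\to1$ in probability. Choose a bounded continuous $h$ that vanishes on a neighborhood of $(-\infty,2]$ and equals $(y^2-4)^{1/2}$ near each $\theta_j+1/\theta_j$ with $\theta_j>1$. By Lemma A.7(c), $\|\check M-\omega h(Y)\|_F=o_p(\omega)$. Since $h(\theta_j+1/\theta_j)=\theta_jq_j$ for these $j$, Lemma A.7(b) and (c) give
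$$\|\check M\|_F^2=\sum_j\eta_j^2+o_p(\omega^2),\qquad\langle\check M,A^TA\rangle=\sum_j\eta_j^2+o_p(\omega^2).$$
This proves the claim on $\check M$. The claim on $\hat v_j$ follows by using a function that isolates $\theta_j+1/\theta_j$.

Next, $\check A=\widehat US_D^{-1/2}\check M$ lies in the column space of $X$, and $\|\check A\|_F^2\le r\Delta+o_p(\Delta)$. By Pythagoras' theorem and Lemma A.8,
$$\|\check A-A\|_F^2=\sum_j\lambda_j-\|B_A\|_F^2+\|S_0^{-1/2}(\check M-A^TA)\|_F^2+o_p(\Delta).$$
The last squared norm is $o_p(\Delta)$ in (I), and is $\psi^{-1}\sum_j(\lambda_j^2-\eta_j^2)+o_p(\Delta)$ in (II). In both cases the loss is $R_*+o_p(\Delta)$.

To pass to expectations, replace $\check A$ by zero when $\|\check A\|_F^2>2r\Delta$. This happens with probability tending to zero. The loss of the modified estimator differs from $\|A\|_F^2$ by at most
$$2r\Delta+2(2r\Delta)^{1/2}\|\Pi A\|_F.$$
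After division by $\Delta$, this is bounded in $L^2$ by Lemma A.8. The risk is therefore $R_*+o(\Delta)$, uniformly in $A$ and $Q$. Truncating $\check M$ in the same way gives equality in (3.2). Equality in (3.3) follows by bounded convergence, and is trivial when $q_j=0$. □

*Proof of Proposition 5.1.* In (a) and (b), condition (A-i) is immediate, and $w$ satisfies a Poincaré inequality. That inequality implies
$$\|F-EF\|_{L^q}\le C_q\big\|\|\nabla F\|\big\|_{L^q},\qquad q\ge2.$$
Applying this first to linear and then to quadratic $F$ gives (A-ii). The Poincaré inequality also gives $|E\{(e^Tw)F\}|\le C(E\|\nabla F\|^2)^{1/2}$ for each coordinate vector $e$. The Riesz representation theorem then gives (A-iii) row by row, as in Courtade et al. [8].

In (c), $w$ is log-concave. We use the following theorems of Klartag and Lehec for an isotropic log-concave vector $z\in\mathbb R^k$. Its density is at most $C^k$ [13]. Also, by [14], $\mathrm{Var}(\|z\|^2)\le Ck$ and
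$$\sum_{i=1}^k\ \sup\big\{[E\{z_iF(z)\}]^2:\ E\|\nabla F(z)\|^2\le1\big\}\le Ck .$$
The density bound gives (A-i). The last bound gives (A-iii) by Riesz representation. For (A-ii), write the positive and negative parts of $\Sigma^{1/2}B\Sigma^{1/2}$ as integrals of spectral projections, and apply the variance bound to each marginal. This proves the case $q=2$. The general case follows because the $L^q$ and $L^2$ norms of a quadratic polynomial are comparable under log-concave laws, with constants depending only on $q$ [5].

It remains to check (A-iv). In (a), take $\zeta=-\sum_i\{1+z_ip'(z_i)/p(z_i)\}$. Its terms are independent and centered, so $J=O(d)$. In (b) and (c), Gaussian integration by parts gives
$$\zeta(w)=E\big(w_0^T\xi/\sigma+\|\xi\|^2-d\bigm| w\big).$$
Hence $J\le Cd/\sigma^2+2d=o(nd)$. □
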